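# Sketched Level Method: Nonsmooth Convex Minimization with Õ(n) Oracle Calls and Õ(n^2.545) Operations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a randomized method that minimizes a Lipschitz convex function of $n$ variables with $\tilde O(n)$ calls to a first-order oracle and $\tilde O(n^{2.545})$ further operations of exact real arithmetic. The feasible set may be any convex body with a known inscribed ball and a computable Minkowski function, which is evaluated once per oracle call. The hidden factors are polylogarithmic in the dimension, accuracy, conditioning and failure probability. Cutting-plane methods in the literature use order $n^3$ operations for this task. Our method uses fast matrix multiplication and computes its projection steps from random sketches, with errors far longer than the steps themselves. Function values allow us to hide these errors from the oracle behind Gaussian noise, so that later cuts are almost orthogonal to them.

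**Keywords** Level method · Approximate projections · Nonsmooth convex minimization · Cutting-plane methods · Sketching · Arithmetic complexity

**Mathematics Subject Classification** 65K05 · 68W20 · 90C25 · 90C60

## 1 Introduction

We study the total work needed to solve

$$f^*:=\min_{x\in Q}f(x)\tag{1}$$

to accuracy $\varepsilon$. The set $Q\subset\mathbb R^n$ is compact and convex, has diameter at most $D$, and contains the ball of radius $r$ about the origin. We can evaluate its Minkowski function $\pi(x):=\inf\{t>0:x/t\in Q\}$ together with a subgradient. For a ball, a box or a standard simplex this takes $O(n)$ operations. The function $f$ is convex and fixed in advance. At $x\in Q$ an oracle returns $f(x)$ and a subgradient $f'(x)$ with $\|f'(x)\|\le L$.

Methods that remember their cuts save oracle calls but pay for this in their subproblems. The *level method* of Lemaréchal, Nemirovskii and Nesterov [1] projects onto a level set of the cutting-plane model at each step. Richtárik [2] asked how inexact its subproblems may be. He showed that the bound $O(L^2D^2/\varepsilon^2)$ survives if the squared distance is minimized within a factor $1+\rho$, with $\rho$ of order $(\varepsilon/LD)^4$, and called for cheaper ways to compute such projections.

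At high accuracy the optimal number of oracle calls is of order $n\ln(1/\varepsilon)$ [3]. Vaidya [4] attains it up to logarithms with one matrix inversion per call. Lee, Sidford and Wong [5] reduce the work per call to $\tilde O(n^2)$, and Jiang, Lee, Song and Wong [6] to $O(n^2)$. A deterministic method with quadratic work per iteration appears in [7]. The resulting cubic total is the best bound for (1) that we have found in the literature. It amounts to one product of a dense matrix with a vector per cut. For feasibility problems with a separation oracle, it is conjectured in [6] to be optimal.

**Contribution.** Let $\beta$ be such that an $n\times n$ matrix can be multiplied by an $n\times\lceil\sqrt n\rceil$ matrix in $O(n^\beta)$ operations. One may take $\beta=2.045$ [8]. We solve (1) with high probability, in exact real arithmetic, using

$$\tilde O(n)\ \text{oracle calls}\qquad\text{and}\qquad\tilde O(n^{\beta+1/2})\ \text{further operations}$$

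(Theorem 5.1). The average work per cut is thus $\tilde O(n^{1.545})$, far less than is needed to read the bundle. The method uses function values, so it does not settle the conjecture in [6].

There are three ingredients.

- We query the oracle at a convex combination of the current point and a *noisy* trial point. Either the function values certify progress, or we obtain a cut that is nearly central for the trial point.
- Steps are computed from random sketches, and the sum of $j$ steps is sketched again with $j$ times as many samples. Up to logarithms, the error is $n^{1/4}$ times the length of a step. Because of the noise, the next $j$ cuts detect only a small part of it (Theorem 3.1).
- A weighted least-squares model of the bundle tolerates such errors and needs only $\tilde O(n)$ cuts (Theorem 4.1).

Several devices are borrowed. The convex combination is that of accelerated level methods [9]. Random perturbation of queries is used for parallel optimization in [10, 11]. Sampled and sketched Newton steps appear in the interior-point methods of [12, 13], where all constraints are known in advance. Our schedule of sketches is the binary counter of [14], and adding noise to protect a sketch from adaptive inputs is the idea of [15]. Gaining potential from cuts whose slack has grown goes back to Atkinson and Vaidya [16].

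**Contents.** Section 2 describes the method. Section 3 bounds the effect of the inexact projections, and Section 4 bounds the number of cuts. Section 5 implements the subproblems and proves the main theorem.

**Notation.** We write $\|v\|_A:=\langle Av,v\rangle^{1/2}$. Constants in $O(\cdot)$ are absolute. An *operation* is an arithmetic operation, comparison or square root on reals, or the drawing of a standard normal number. We use three known facts.

- **(G1)** [17] A standard Gaussian vector lies within distance $R$ of any fixed set of probability at least $1/2$, except with probability $e^{-R^2/2}$. A vector $\mathcal N(0,\Sigma)$ has norm at most $\sqrt{\operatorname{tr}\Sigma}+R\|\Sigma\|^{1/2}$, except with the same probability.
- **(G2)** [18] For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix are within $\sqrt k+R$ of $\sqrt m$, except with probability $2e^{-R^2/2}$.
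- **(G3)** [19] A Euclidean martingale that starts at $0$ and has increments of norm at most $b_1,b_2,\dots$ stays within distance $R(\sum b_i^2)^{1/2}$ of $0$, except with probability $2e^{-R^2/2}$.

## 2 Sketched Level Method

### 2.1 Reduction to a Fixed Level

Let $t(x):=\max\{1,\pi(x)\}$ and

$$F(x):=t(x)\,[f(x/t(x))-f(0)]+2LD\,(t(x)-1),\qquad x\in\mathbb R^n .$$

For $y\in Q$, the number $\psi_y:=f(y)-f(0)-\langle f'(y),y\rangle+2LD$ lies in $[0,2LD]$. The subgradient inequality gives

$$F(x)\ge\langle f'(y),x\rangle+\psi_y\,t(x)-2LD,$$

with equality for $y=x/t(x)$. Hence $F$ is convex and $(3LD/r)$-Lipschitz. Its value and a subgradient cost one oracle call and one evaluation of $\pi$. Moreover, $F(x)\ge f(x/t(x))-f(0)$, with equality on $Q$, so it suffices to minimize $F$.

After rescaling, $F$ is $1$-Lipschitz, $F(0)=0$, and its minimum $F^*\in[-1,0]$ is attained in the unit ball. Until Theorem 5.1, $\varepsilon$ denotes the original accuracy multiplied by $r/(9LD^2)$. We need a point with $F\le F^*+3\varepsilon$, and will find it by bisection using the following problem.

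> **Level problem.** Given $l\in[-1,0]$ with $l\ge F^*+\varepsilon$, find $x$ with $F(x)\le l+\varepsilon$.

Let $\mathcal B$ be the ball of radius $\varepsilon$ about a minimizer in the unit ball. On $\mathcal B$ we have $F(y)\le l$ and $\|y\|\le2$.

Table 1 lists the parameters. Here $\delta$ is the permitted failure probability and $\Lambda_0$ is a sufficiently large absolute constant. "W.h.p." means with probability at least $1-e^{-c_0\Lambda^2}$ for an absolute $c_0>0$. We only consider the first $T$ cuts, so only $2^{O(\Lambda)}$ such events arise, and w.h.p. they all hold.

| parameter | meaning |
|---|---|
| $\Lambda=\max\{\Lambda_0,\lceil\log_2(n/(\varepsilon\delta))\rceil\}$ | logarithmic factor |
| $\alpha=n^{-1/2}$ | level parameter |
| $\theta=\Lambda^{-6}$ | step length |
| $\tau=\Lambda^{-2}$ | threshold for lowering a weight |
| $k=\lceil\sqrt n\rceil$ | maximal number of cuts in a round |
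| $m=k\Lambda^{18}$ | basic sketch size |
| $T=n\Lambda^{14}$, $N=2n+T$ | bounds on added cuts and bundle size |

**Table 1** Parameters.

### 2.2 Generating a Cut

The bundle consists of affine functions $s_i(y)=\text{const}-\langle a_i,y\rangle$, called *cuts*, with weights $w_i\in\{1,\frac12,\frac14,\dots\}$. It starts with the $2n$ cuts $\pm\frac\theta4y^{(1)},\dots,\pm\frac\theta4y^{(n)}$. Every cut enters with weight $1$ and is never removed. Put

$$H:=\sum_iw_ia_ia_i^\top,\qquad B:=\sum_ia_ia_i^\top,\qquad\Omega:=\sum_i\Big(\frac1{w_i}-1\Big).$$

Since $w_i\|a_i\|^2_{H^{-1}}\le1$, we have

$$H\preceq B,\qquad\operatorname{tr}(BH^{-1})\le N+\Omega.\tag{2}$$

The method keeps a point $x$, an upper level $u$ and a trial point $z$. Initially $x=z=0$ and $u=1/\theta$. The oracle is used only in the following procedure.

**Test.** Draw $\Lambda^2$ independent vectors $\xi\sim\mathcal N(0,B^{-1})$ and query the points

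$$y=(1-\alpha)x+\alpha\,(z+\xi/\Lambda).\tag{3}$$

If all values are at most $u^+:=(1-\alpha)u+\alpha l$, make a *serious step*: $x\leftarrow(1-\alpha)x+\alpha z$ and $u\leftarrow u^+$. Otherwise return the subgradient $g$ at a point with $F(y)>u^+$.

**Lemma 2.1** *W.h.p., $F(x)\le u$ at all times, and every returned $g$ is nonzero and satisfies*

$$\langle g,z-y^*\rangle\ge-\tfrac14\|g\|_{B^{-1}}\qquad\text{for all }y^*\in\mathcal B.\tag{4}$$

*Proof* At the moment when a pair $(x,u)$ is defined,

$$\mathbb P\{F(x+\alpha\xi/\Lambda)\le u\}\ge3/4,\qquad\xi\sim\mathcal N(0,B^{-1}).\tag{5}$$

Initially this follows from $B=\theta^2I/8$ and Markov's inequality. Later, a pair violating (5) passes the test with probability at most $(3/4)^{\Lambda^2}$. Applying (5) to $\xi$ and $-\xi$ and using convexity gives $F(x)\le u$.

The matrix $B$ only increases. So the vector in (5) has the law of $\xi+\zeta$, and also of $\xi-\zeta$, where $\xi$ has the present law and $\zeta$ is an independent centered Gaussian. By convexity, (5) holds at present with $1/2$ in place of $3/4$.

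By (G1), w.h.p. each drawn $\xi$ satisfies $\|\xi\|_B\le\sqrt n+\Lambda/12$ and admits an $h$ with $\|h\|_B\le\Lambda/12$ and $F(x+\alpha(\xi+h)/\Lambda)\le u$. The point

$$y^\circ:=(1-\alpha)\big(x+\alpha(\xi+h)/\Lambda\big)+\alpha y^*$$

then has $F(y^\circ)\le u^+$. If $F(y)>u^+$, it follows that

$$0<\langle g,y-y^\circ\rangle/\alpha=\langle g,z-y^*\rangle+\langle g,\alpha\xi-(1-\alpha)h\rangle/\Lambda .$$

The last term is at most $(1/\Lambda+1/6)\|g\|_{B^{-1}}$. □

### 2.3 Projection Subproblem

A new cut $s$ vanishes at $z$. Ideally, the next trial point would minimize

$$\tfrac12\|y-z\|_H^2+\tfrac12(1-s(y))^2,$$

with $H$ taken before the cut is added. This is a penalized projection of $z$ onto $\{s\ge1\}$. We only sketch it.

The work is divided into *rounds*. Cuts present at the start of a round are *old*, and the others are *new*. We use the following notation.

- $K$ is the matrix $H^{-1}$ at the start of the round.
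- $G$ has the new vectors $a_i$ as columns, and $W$ is the diagonal matrix of their weights.
- $K_+$ is the inverse of $\sum_{i\text{ old}}w_ia_ia_i^\top$, with the current weights. Weights only decrease, so $K_+=K+YY^\top$ for some matrix $Y$.
- $\hat K:=\Xi_0\Xi_0^\top/m$, where $\Xi_0$ has $m$ independent $\mathcal N(0,K)$ columns, drawn once per round.
- $S:=W^{-1}+G^\top K_+G$ and $\hat S:=W^{-1}+G^\top(\hat K+YY^\top)G$.

A returned subgradient $g$ is scaled using the identity

$$\|g\|^2_{H^{-1}}=\min_c\big\{\|g+Gc\|^2_{K+YY^\top}+\|c\|^2_{W^{-1}}\big\}.\tag{6}$$

Let $\hat\nu^2$ be the right-hand side with $\hat K$ in place of $K$. The new cut is $s(y):=\langle a,z-y\rangle$ with $a:=\theta g/\hat\nu$.

For $v\ne0$ in the range of $G$, a *sketch* of $Kv$ is

$$\operatorname{Sk}(v):=\frac1M\,\Xi\,\Xi^\top v,\qquad M:=m\big\lceil\|v\|^2_{\hat K}\big\rceil,\tag{7}$$

where $\Xi$ has $M$ fresh independent $\mathcal N(0,K)$ columns. We put $\operatorname{Sk}(0):=0$. Each occurrence of $\operatorname{Sk}$ uses its own $\Xi$. In *exact mode*, $\operatorname{Sk}(v):=Kv$.

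A round maintains a point $z^\circ$, a vector $b$ in the range of $G$, and two estimates $P,P'$ of $Kb$. These define

$$z:=z^\circ-P,\qquad z':=z^\circ-P',\qquad\bar z:=z^\circ-Kb .$$

The trial point is $z$. Its twin $z'$ serves only to monitor old cuts, and $\bar z$ appears only in the analysis. Each new cut also carries a *target* $\sigma_i$ for the value $s_i(z)$. The first procedure below reconciles values and targets. The second replaces $P$ and $P'$ gradually by other estimates.

**Correct.**

1. Repeat $\Lambda$ times: let $\rho:=(\sigma_i-s_i(z))_{i\text{ new}}$, $c:=\hat S^{-1}\rho$ and $v:=Gc$, and set
$$\sigma\leftarrow\sigma-W^{-1}c,\quad b\leftarrow b+v,\quad z^\circ\leftarrow z^\circ-YY^\top v,\quad P\leftarrow P+\operatorname{Sk}(v),\quad P'\leftarrow P'+\operatorname{Sk}(v).$$
2. Shift each new $s_i$ by a constant so that $s_i(z)=\sigma_i$.
3. Put $\hat\sigma_i:=\sigma_i$ for new cuts and $\hat\sigma_i:=s_i(z')$ for old cuts. For every $i$, halve $w_i$ as long as $w_i|\hat\sigma_i|\ge\tau$.

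**Merge$(j,\bar P,\bar P')$.** Let $h:=\bar P-P$ and $h':=\bar P'-P'$. Repeat $j$ times: set $P\leftarrow P+h/j$ and $P'\leftarrow P'+h'/j$, then run Correct.

### 2.4 The Algorithm

Let $j_t$ be the largest power of two dividing $t$. We write $b(t)$, $P(t)$, and so on, for values at the end of iteration $t$ of the current round.

```
Sketched Level Method

(1) Input: oracle for F, level l, accuracy ε, failure probability δ

(2) Set the parameters as in Table 1; initialize as in Section 2.2

(3) While u > l + ε, run a round:
    (a) Declare all cuts old; set z° = z and b = P = P' = 0; draw Ξ₀
    (b) For t = 1, ..., k:
          Run Test; after a serious step go to (c)
          Add the new cut with weight 1 and target 1; run Correct
          With j = j_t and v = b − b(t−j), run
              Merge(j, P(t−j) + Sk(v), P'(t−j) + Sk(v))
    (c) If the round has added j ≥ 1 cuts,
          run Merge(j, Kb, Kb) in exact mode

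(4) Output x
```

After step 3(c) we have $z=z'=\bar z$, so every round starts without sketching error. In Section 5 a round may switch to exact mode early, depending on the sizes $M$ requested so far. This sets some errors to zero and does not affect the arguments below.

## 3 Approximate Projection Inequality

Let $e:=z-\bar z$ and $e':=z'-\bar z$. These errors are long, but what matters is the part that the new cuts can detect. It is measured by the seminorm

$$[e]:=\max\{\langle v,e\rangle:\ v\in\operatorname{range}G,\ \|v\|_K\le1\},$$

taken with the current $G$. If $\Pi$ is the $K^{-1}$-orthogonal projector onto $\ker G^\top$, then $[e]=\|(I-\Pi)e\|_{K^{-1}}$. Since $S\succeq G^\top KG$,

$$\|Gc\|_K\le\|c\|_S,\qquad\|G^\top e\|_{S^{-1}}\le[e].\tag{8}$$

**Lemma 3.1** *W.h.p. the following hold.*

*(a) $\|v\|^2_{\hat K}$ is within a factor $1\pm\theta$ of $\|v\|_K^2$ on the span of the subgradients returned in the round. Hence $(1-\theta)S\preceq\hat S\preceq(1+\theta)S$, and $\theta/2\le\|a\|_{H^{-1}}\le2\theta$ just before a cut is added.*

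*(b) When a sketch is drawn, its error $\eta:=\operatorname{Sk}(v)-Kv$ satisfies*

$$[\eta]\le\theta\min\{1,\|v\|_K\},\qquad w_i|\langle a_i,\eta\rangle|\le\frac\theta{\sqrt k}\min\{1,\|v\|_K\}\quad(i\text{ old}).$$

*Moreover, $\Pi\eta=\varsigma\chi$, where $\varsigma^2\le4\min\{1,\|v\|_K^2\}/m$ and $\chi\sim\mathcal N(0,\Pi K)$ is independent of $\varsigma$ and $(I-\Pi)\eta$.*

*Proof* (a) The method uses $\Xi_0$ only through the products $\Xi_0^\top g$ with returned subgradients. Orthonormalize these subgradients, in order, in the $K$ inner product, obtaining $v_1,v_2,\dots$. Conditionally on the past, each $\Xi_0^\top v_i$ is standard Gaussian. So these vectors are independent, and (G2) applies. The consequences follow from the definition of $\hat S$ and from (6).

(b) Let $\gamma:=\Xi^\top v/\|v\|_K\sim\mathcal N(0,I_M)$. Then $\Xi=Kv\gamma^\top/\|v\|_K+\Xi_\perp$, with $\Xi_\perp$ independent of $\gamma$. Therefore

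$$\eta=\Big(\frac{\|\gamma\|^2}M-1\Big)Kv+\varsigma\zeta,\qquad\varsigma:=\frac{\|v\|_K\|\gamma\|}M,\qquad\zeta:=\frac{\Xi_\perp\gamma}{\|\gamma\|}.$$

Here $\zeta\sim\mathcal N(0,K-Kvv^\top K/\|v\|_K^2)$ is independent of $\gamma$. As $\Pi Kv=0$, we may take $\chi=\Pi\zeta$. W.h.p.,

$$\big|\|\gamma\|^2/M-1\big|\le\Lambda/\sqrt M,\qquad[\zeta]\le\sqrt k+\Lambda,\qquad|\langle a_i,\zeta\rangle|\le\Lambda\|a_i\|_K .$$

The claims follow from $m=k\Lambda^{18}$, from $w_i\|a_i\|_K\le1$ for old $i$, and from $\|v\|_K^2/M\le2\min\{1,\|v\|_K^2\}/m$, which holds by (a). □

We call one run of Correct a *correction*. Its *size* is $\kappa:=\|\rho\|_{S^{-1}}$, where $\rho$ is its initial residual.

**Lemma 3.2** *In a correction of size $\kappa$, the $\Lambda$ vectors $c$ satisfy*

$$\sum\|c\|_S\le2\kappa,\qquad\Big\|\sum c-S^{-1}\rho\Big\|_S=O(\theta\kappa).$$

*The residual left after step 1 has $S^{-1}$-norm at most $(3\theta)^\Lambda\kappa$.*

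*Proof* One pass replaces $\rho$ by $\rho-Sc-G^\top(\operatorname{Sk}(v)-Kv)$. By Lemma 3.1 and (8), both $\rho-Sc$ and the last term have $S^{-1}$-norm at most $\frac\theta{1-\theta}\|\rho\|_{S^{-1}}$. So the residual contracts by a factor $3\theta$. Since $\|c\|_S\le\|\rho\|_{S^{-1}}/(1-\theta)$ in every pass, summing a geometric series gives the claims. □

The correction that follows the addition of a cut has size at most $1$, because $S\succeq I$. By (8), a correction inside Merge has size at most $[h]/j$. By construction,

$$e(t)=e(t-j_t)+\eta_t,\qquad e(0)=0,\tag{9}$$

where $-\eta_t$ is the sum of the errors of the sketches drawn for $P$ in the merge of iteration $t$, including the sketch in its argument. The vector $\eta_t$ enters the queries of iterations $t+1,\dots,t+j_t$ and then disappears. We now show that the oracle learns little about it in that time.

**Lemma 3.3** *Let the round start with $\Omega\le N$, and let $\Pi$ be the projector at iteration $t$. Suppose that the numbers $\varsigma^2$ of the sketches forming $\eta_t$ have sum $\bar\varsigma^2\le5/m$. Then w.h.p. $[\Pi\eta_t]\le\theta\sqrt{j_t}$ until the end of iteration $t+j_t$.*

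*Proof* Put $\chi:=\Pi\eta_t$. During a merge there are no queries, $G$ is fixed, and all decisions depend on $P$ only through $G^\top P$. This is why old cuts are monitored at the twin $z'$.

Condition on everything up to the end of iteration $t$, except the components in $\ker G^\top$ of the errors forming $\eta_t$. The hypotheses of the lemma are determined by this information. By Lemma 3.1(b), $\chi\sim\mathcal N(0,\bar\varsigma^2\Pi K)$.

Up to the end of iteration $t+j_t$, the cuts depend on $\chi$ only through observations of two kinds:

- at most $\Lambda^2j_t$ vectors $\chi+\xi/\Lambda$, in the queries (3);
- at most $j_t$ numbers $\langle a,\chi\rangle$, one for each added cut.

Each observation is linear with independent Gaussian noise, possibly zero. Its form is determined by earlier observations and by independent randomness. Hence the conditional law of $\chi$ remains Gaussian, say $\mathcal N(\mu,\Sigma)$, with $\Sigma\preceq\bar\varsigma^2K$ and $\Sigma G=0$. The mean $\mu$ is a martingale with conditionally Gaussian increments. Since $G^\top\chi=G^\top\mu$, we have $[\chi]=[\mu]\le\|\mu\|_{K^{-1}}$.

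Note that $\Sigma K^{-1}\Sigma\preceq\bar\varsigma^2\Sigma$. For an observation of the second kind, the increment of $\mu$ is zero or has covariance $\Sigma aa^\top\Sigma/(a^\top\Sigma a)$. Its mean squared $K^{-1}$-norm is therefore at most $\bar\varsigma^2$.

For an observation of the first kind, write $B=B_0+GG^\top$, where $B_0$ belongs to the old cuts. The increment has covariance

$$\Sigma(\Sigma+\Lambda^{-2}B^{-1})^{-1}\Sigma\preceq\Lambda^2\Sigma B\Sigma=\Lambda^2\Sigma B_0\Sigma .$$

By (2), its mean squared $K^{-1}$-norm is at most

$$\Lambda^2\operatorname{tr}(B_0\Sigma K^{-1}\Sigma)\le\Lambda^2\bar\varsigma^4\operatorname{tr}(B_0K)\le2\Lambda^2\bar\varsigma^4N .$$

As $m^2\ge n\Lambda^{36}$ and $N\le2n\Lambda^{14}$, these bounds sum to

$$j_t(\bar\varsigma^2+2\Lambda^4\bar\varsigma^4N)=O(\Lambda^{-18}j_t).$$

Replace an increment by zero whenever its norm exceeds $\Lambda$ times the square root of its bound. By symmetry the result is still a martingale, and by (G1) w.h.p. nothing is changed. Now (G3) with $R=\Lambda$ gives $\|\mu\|_{K^{-1}}=O(\Lambda^{-7}\sqrt{j_t})\le\theta\sqrt{j_t}$. □

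**Theorem 3.1 (Approximate Projection Inequality)** *Let a round start with $\Omega\le N$. W.h.p. the following hold for every iteration $t$.*

*(a) $[\eta_t]\le3\theta\sqrt{j_t}$ until the end of iteration $t+j_t$, or of the round if that comes first.*

*(b) When the cut of iteration $t$ is added, and after each correction of that iteration,*

$$[e-e(t-j_t)]=O(\theta\sqrt{j_t}).$$

*Each correction in its merge has size $O(\theta/\sqrt{j_t})$. In step 3(c), likewise, $[e]=O(\theta\sqrt j)$ and each correction has size $O(\theta/\sqrt j)$.*

*(c) After every correction, $w_i|\langle a_i,e'\rangle|=O(\theta)$ for all old $i$.*

*Proof* We use induction on $t$ and write $j=j_t$. By (9),

$$e(t-1)-e(t-j)=\eta_{t-1}+\eta_{t-2}+\eta_{t-4}+\dots+\eta_{t-j/2},$$

the sum being empty if $j=1$. Since $j_{t-2^i}=2^i$ here, (a) bounds the seminorm of this sum by $O(\theta\sqrt j)$, also after the new cut is added.

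The errors of the first correction and of the sketch passed to Merge have seminorm $O(\theta)$. The vector $h$ is a signed sum of these errors and of the sum displayed above, so $[h]=O(\theta\sqrt j)$. Each of the $j$ corrections in the merge therefore has size $O(\theta/\sqrt j)$. By Lemma 3.2, the vectors sketched in them satisfy

$$\sum\|v\|_K=O(\theta\sqrt j),\qquad\sum\|v\|_K^2=O(\theta^2).\tag{10}$$

During the merge, $e$ changes by a fraction of $h$ and by the errors of these sketches. This proves (b). Step 3(c) is the same, with $h=e$.

Lemma 3.1(b) and (10) give $\|(I-\Pi)\eta_t\|_{K^{-1}}\le\theta+O(\theta^2\sqrt j)\le2\theta\sqrt j$ and $\bar\varsigma^2\le5/m$. Lemma 3.3 now yields (a).

For (c), the error $e'$ has a decomposition like (9). By Lemma 3.1(b) and (10), its term of index $t$ contributes $O(\theta\sqrt{j_t/k})$ to $w_i|\langle a_i,e'\rangle|$. The terms present at any one time have distinct $j_t\le k$, so their total is $O(\theta)$. Inside an iteration, or in step 3(c), the same estimate covers $h'$ and the errors of the current sketches. □

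## 4 Iteration Complexity Analysis

We assume from now on that the events of Lemma 2.1 and Section 3 hold. Extend the targets to old cuts by $\sigma_i:=s_i(\bar z)$. This is consistent between rounds, since each round ends with $z=\bar z$.

Attach a multiplier $\lambda_i$ to every cut. It equals $1$ for the initial cuts and $0$ when a cut is added. In a correction it changes by

$$d_i:=-w_i\,\Delta\sigma_i ,$$

with the weights taken before step 3. On the new cuts, $d=\sum c$. As $\Delta\bar z=-K_+\Delta b$, on the old cuts $d_i=-w_i\langle a_i,K_+\Delta b\rangle$. Thus $\sum_id_ia_i=0$, and at all times

$$\sum_i\lambda_ia_i=0,\qquad b=\sum_{i\text{ new}}\lambda_ia_i .\tag{11}$$

Write $|d|^2:=\sum_id_i^2/w_i$. For a correction, $|d|=\|\sum c\|_S$. Our potential is

$$E:=\sum_i\lambda_is_i(y)+\frac12\sum_iw_i\sigma_i^2 .$$

By (11) it does not depend on $y$. Initially $E=0$.

Lemma 4.3 will show inductively that each shift in step 2 of Correct is at most $\theta/N^3$. There are $O(T\Lambda)$ corrections. So the shifts change any cut by less than $\theta/2$ in total, and add less than $1$ in total to the estimates below. We omit them from the formulas.

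Superscripts $-$ and $+$ denote values after the previous correction and after the current one. At the start of a round, $b^-=e^-=0$.

**Lemma 4.1** *A correction, together with the addition of a cut if one immediately precedes it, changes $E$ before step 3 by*

$$\Delta E=\langle\Delta b,e^-\rangle+\tfrac12|d^\circ|^2 .\tag{12}$$

*After an addition, $d^\circ$ is $d$ minus the unit vector of the added cut, and $|d^\circ|=O(\theta)$. In a merge of length $j$, $d^\circ=d$ and $|d^\circ|=O(\theta/\sqrt j)$.*

*Proof* Evaluating $E$ at $y=\bar z^-$, we see that the correction changes it by

$$\sum_id_i\big(s_i(\bar z^-)-\sigma_i\big)+\tfrac12|d|^2 .$$

The bracket equals $0$ for old cuts, $\langle a_i,e^-\rangle$ for earlier new cuts, and $\langle a_i,e^-\rangle-1$ for a cut just added. The addition itself raises $E$ by $\frac12$. This gives (12). For merges, the bound follows from Lemma 3.2 and Theorem 3.1(b).

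After an addition, let $d^*$ correspond to $c=S^{-1}\rho$. It minimizes $|d^\circ|$ subject to $\sum d_ia_i=0$. One feasible choice has entry $1$ on the added cut $a$ and entries $-w_i\langle a_i,H^{-1}a\rangle$ elsewhere, with $H$ taken before the addition. For this choice $|d^\circ|=\|a\|_{H^{-1}}\le2\theta$. Finally, $|d-d^*|=O(\theta)$ by Lemma 3.2. □

To sum the first term in (12), we show that on average $b$ moves by only about $\sqrt j$ in $j$ iterations.

Let $\bar t$ be the current iteration. If it is unfinished, read $b(\bar t)$, $e(\bar t)$ and $\Omega(\bar t)$ as the current values. Call a window $(t_0,t_1]$ with $t_1\le\bar t$ *admissible* if $t_0=0$ or $t_1<t_0+j_{t_0}$. Define

$$V_t:=\max\{\|b(t')-b(t)\|_K:\ t\le t'<t+j_t,\ t'\le\bar t\},\qquad\Phi(t_0,t_1):=\sum_{t_0<t\le t_1}(j_t+V_t^2).$$

**Lemma 4.2** *Suppose that all multipliers have been in $[\frac12,\frac32]$ after every correction so far. Then, for each admissible window,*

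$$\Big|\sum\langle\Delta b,e^\pm-e(t_0)\rangle\Big|=O(\theta\,\Phi(t_0,t_1)),\tag{13}$$

*where the sum is over the corrections in the window, and*

$$\|b(t_1)-b(t_0)\|_K^2=O\big(t_1-t_0+\Omega(t_1)-\Omega(t_0)+\theta\,\Phi(t_0,t_1)\big).\tag{14}$$

*Moreover,*

$$\Phi(0,\bar t)=O(\Lambda)\,\big(\bar t+\Omega(\bar t)-\Omega(0)\big).\tag{15}$$

*Proof* In iteration $t$ we have $\sum\|\Delta b\|_K=O(\sqrt{j_t})$. By Theorem 3.1(b), replacing $e^\pm$ by $e(t-j_t)$ throughout that iteration changes the sum in (13) by $O(\theta j_t)$.

By (9) and admissibility, $e(t-j_t)-e(t_0)$ is the sum of the $\eta_{t'}$ with $t_0<t'<t<t'+j_{t'}$. After the replacement, the sum therefore telescopes to

$$\sum_{t_0<t\le t_1}\big\langle b(\min\{t_1,t+j_t-1\})-b(t),\ \eta_t\big\rangle .$$

By Theorem 3.1(a), each term is at most $3\theta\sqrt{j_t}\,V_t\le2\theta(j_t+V_t^2)$ in absolute value. This proves (13).

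Let $X:=\lambda-\lambda(t_0)$, with $\lambda_i(t_0):=0$ for cuts added later. By (11), $b-b(t_0)=-\sum_{i\text{ old}}X_ia_i$. Since weights only decrease, the Cauchy–Schwarz inequality gives $\|b-b(t_0)\|_K\le|X|$.

We follow the evolution of $|X|^2$. Since $|X_i|\le\frac32$, halvings raise it by at most $\frac94(\Omega(t_1)-\Omega(t_0))$ in total. A correction raises it by $|d|^2+2\sum_iX_i^-d_i/w_i$. The terms $|d|^2$ sum to $O(t_1-t_0)$ by Lemma 4.1. Using $\sum_iX_i^-a_i=0$, we get

$$\sum_i\frac{X_i^-d_i}{w_i}=-\sum_iX_i^-\big(\Delta\sigma_i-\Delta s_i(\bar z)\big)=\langle b^--b(t_0),\,e^+-e^-\rangle .$$

Here the bracket is $0$ for old cuts and $-\langle a_i,e^+-e^-\rangle$ for earlier new cuts, while $X_i^-=0$ for a cut just added. Summation by parts turns the total of these terms into

$$\langle b(t_1)-b(t_0),\,e(t_1)-e(t_0)\rangle-\sum\langle\Delta b,\,e^+-e(t_0)\rangle .$$

By Theorem 3.1, $[e(t_1)-e(t_0)]=O(\theta\sqrt{t_1-t_0})$. So the first term is at most $\frac14|X|^2+O(t_1-t_0)$. The second is bounded by (13). Rearranging gives (14).

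Apply (14) to each $V_t$ and sum over $t$. Every iteration lies in at most $\Lambda$ of the intervals $(t,t+j_t)$, and $\sum_{t\le\bar t}j_t\le\Lambda\bar t$. Hence

$$\Phi(0,\bar t)\le O(\Lambda)\big(\bar t+\Omega(\bar t)-\Omega(0)+\theta\,\Phi(0,\bar t)\big).$$

As $\theta\Lambda=\Lambda^{-5}$, this implies (15). □

**Lemma 4.3** *As long as at most $T$ cuts have been added, after every correction and for all $i$,*

$$\tfrac12\le\lambda_i\le\tfrac32,\qquad w_i|\sigma_i|\le\tfrac32\tau,\qquad\Omega\le\frac N{10},\qquad\|a_i\|\le\frac N\varepsilon .\tag{16}$$

*Proof* These bounds hold initially. Assume that they have held so far, and consider the next correction.

*Shifts.* A cut just added has $\|a\|^2\le4\theta^2\|H\|=2^{O(\Lambda)}$. The initial cuts give $\|K_+\|\le8N/\theta^2$. Hence $\|S\|=2^{O(\Lambda)}$. By Lemma 3.2, each shift is at most $2^{O(\Lambda)}(3\theta)^\Lambda\le\theta/N^3$.

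*Targets.* By Lemma 4.1, $w_i|\sigma_i|\le\frac32\tau+O(\theta)\le2\tau$ before step 3. By Theorem 3.1(c), $w_i|\hat\sigma_i-\sigma_i|\le\tau/2$. So step 3 halves each weight at most twice, leaving $1/w_i\le N$, and it restores $w_i|\sigma_i|\le\frac32\tau$.

*Multipliers.* The number $\lambda_i+w_i\sigma_i$ starts at $1$. It changes only when $w_i$ is halved, and then by at most $\tau$. Therefore $|\lambda_i-1|\le\tau(2+\log_2N)\le\frac12$.

*Weights.* When $w_i$ is halved we have $w_i|\sigma_i|\ge\tau/2$. Thus $E$ falls by $\frac14w_i\sigma_i^2\ge\tau^2/(16w_i)$, while $\Omega$ grows by $1/w_i$.

Sum (12) over all corrections. The terms $|d^\circ|^2$ total $O(\theta^2T)$. The other terms are bounded, round by round, by (13) and (15). Step 3(c) adds $O(\theta j)$ for a round with $j$ cuts, by Theorem 3.1(b). We obtain

$$E\le O(\theta\Lambda)(T+\Omega)-\frac{\tau^2}{16}\,\Omega .\tag{17}$$

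By (4), (2) and Lemma 3.1(a), each cut is at least $-\theta/2$ on $\mathcal B$ when it is added. The same holds for the initial cuts. Allowing for shifts, $s_i\ge-\theta$ on $\mathcal B$ for all $i$. Evaluating $E$ at a point of $\mathcal B$ gives $E\ge-\frac32\theta N$. Since $\theta\Lambda=\Lambda^{-5}$ and $\tau^2=\Lambda^{-4}$, inequality (17) yields $\Omega=O(N/\Lambda)\le N/10$.

*Norms.* For $y\in\mathcal B$,

$$0\le\lambda_i(s_i(y)+\theta)\le E+\tfrac32\theta N=O(\theta\Lambda N).$$

So $s_i$ varies by at most $N$ on a ball of radius $\varepsilon$, which gives $\|a_i\|\le N/\varepsilon$. □

**Theorem 4.1 (Iteration Complexity)** *If $l\ge F^*+\varepsilon$, then w.h.p. the method stops after fewer than $T$ added cuts and $O(\sqrt n\,\Lambda)$ serious steps, and its output satisfies $F(x)\le l+\varepsilon$.*

*Proof* A serious step multiplies $u-l$ by $1-\alpha$, so there are $O(\sqrt n\,\Lambda)$ of them. At termination, $F(x)\le u\le l+\varepsilon$ by Lemma 2.1.

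Suppose that $T$ cuts are added. By (16), at least $T-\Omega\ge T/2$ of them still have weight $1$. Start from the matrix $\frac{\theta^2}{8N}I$ and add the terms $a_ia_i^\top$ of these cuts in order. The matrix present before each addition is at most the matrix $H$ of that moment. By Lemma 3.1(a), each addition therefore multiplies the determinant by at least $1+\theta^2/4$. Bounding the final eigenvalues by (16) gives

$$\frac T2\ln\Big(1+\frac{\theta^2}4\Big)\le n\ln\Big(1+\frac{8N^4}{\theta^2\varepsilon^2}\Big)=O(n\Lambda).$$

The left-hand side is at least $n\Lambda^2/16$, a contradiction. □

## 5 Solving the Subproblems

Here $\tilde O$ hides fixed powers of $\Lambda$. The cost of a matrix product is symmetric in its three dimensions, up to a constant factor [20]. Splitting into blocks, a product with one dimension $p$ and the other two $\tilde O(n)$ therefore costs

$$\tilde O\big(n^\beta(1+p/k)\big).\tag{18}$$

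For $p=\tilde O(n)$, this also bounds the cost of inverting a $p\times p$ matrix, of a Cholesky factorization, and of selecting a basis from $p$ vectors. These tasks reduce to square multiplication, whose exponent is below $5/2$ [20].

Let $A$ have the old vectors $a_i^\top$ as rows. At the start of a round we store $K$, $KA^\top$, $AKA^\top$ and $B^{-1}$. If $\zeta$ is standard Gaussian, then

$$KA^\top\operatorname{diag}(w)^{1/2}\zeta\sim\mathcal N(0,K),\qquad B^{-1}A^\top\zeta\sim\mathcal N(0,B^{-1}).$$

So $\tilde O(k)$ samples of either kind cost $\tilde O(n^\beta)$. In particular, this supplies $\Xi_0$.

### 5.1 Supplying the Gaussian Vectors

The covariance of the test noise changes with every cut. We can follow it exactly without computing $B^{-1}a$.

**Lemma 5.1** *Given a nonzero vector $a$ and $M\ge3$ independent $\mathcal N(0,B^{-1})$ vectors, one can compute $M-2$ independent $\mathcal N(0,(B+aa^\top)^{-1})$ vectors in $O(nM)$ operations.*

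*Proof* Let the given vectors be the columns of $\Xi$, and let $\gamma:=\Xi^\top a$. The entries of $\gamma$ are independent $\mathcal N(0,\nu)$, where $\nu:=\|a\|^2_{B^{-1}}$ is unknown. Group them in pairs, leaving one or two entries over.

The squared length of a pair is exponential with rate $1/(2\nu)$. Shorten the pair so that its squared length becomes the minimum of this number and an independent $\chi^2_2$ variable. That minimum is exponential with rate $(1+1/\nu)/2$. The paired entries are now independent $\mathcal N(0,\nu/(1+\nu))$. Choose the leftover entries so that the resulting vector $\gamma'$ has the same norm as $\gamma$.

Multiply $\Xi$ on the right by a Householder reflection that maps $\gamma$ to $\gamma'$, and discard the leftover columns. We have $\Xi=B^{-1}a\gamma^\top/\nu+\Xi_\perp$, where $\Xi_\perp$ is independent of $\gamma$ and invariant in law under such reflections. So the retained columns are independent centered Gaussians with covariance

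$$B^{-1}-\frac{B^{-1}aa^\top B^{-1}}{1+\nu}=(B+aa^\top)^{-1}.\qquad\square$$

Each round draws $(k+1)(\Lambda^2+2)$ noise vectors at its start. After each cut it applies Lemma 5.1 to the unused ones.

The sketches need about $n$ vectors per round, which is too many to draw afresh. We keep a *pool* of $mk\Lambda^3=\tilde O(n)$ independent $\mathcal N(0,K)$ vectors $\xi$, stored together with $A\xi$. Each is used at most once in a round. If a request exceeds what is left, the round switches to exact mode.

Below, $\Delta\Omega$ is the increase of $\Omega$ in a round. It bounds the number of halvings in that round.

**Lemma 5.2** *The pool can run out only in a round with $\Delta\Omega>k$. After any round it can be renewed, independently of the past given the new matrix $K$, in $\tilde O(n^\beta(1+\Delta\Omega/k))$ operations.*

*Proof* Suppose that $\Delta\Omega\le k$. The corrections draw $O(k\Lambda^2)$ sketches, each with $\|v\|_K\le2$ and hence $M=O(m)$. The vector sketched for the merge of iteration $t$ has norm at most $2+\|b(t-1)-b(t-j_t)\|_K$. The windows $(t-j_t,t-1]$ are admissible, and each iteration lies in at most $\Lambda$ of them. By (14) and (15), the squares of these norms sum to $O(k\Lambda)$. So only $O(mk\Lambda^2)$ vectors are requested.

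To renew the pool, we salvage most of each used matrix $\Xi$. After computing (7), multiply $\Xi$ on the right by a Householder reflection that maps $\Xi^\top v$ onto the first coordinate axis. The sketch depends only on $\Xi^\top v$ and the resulting first column, which we discard. By the decomposition in Lemma 3.1(b), the other columns are independent of both and of each other. Each has the law $\mathcal N(0,K)$ conditioned on $\langle v,\cdot\rangle=0$. Set them aside until the round ends.

At that point, let $K_1$ be the new matrix $H^{-1}$. Let the columns of $U$ form a basis for the span of all $a_i$ that were added or reweighted in the round. Put

$$Z:=KU(U^\top KU)^{-1},\qquad\Pi_U:=I-ZU^\top .$$

Replace each unused or salvaged vector $\xi$ by $\Pi_U\xi+Z\varphi$, with a fresh $\varphi\sim\mathcal N(0,U^\top K_1U)$.

Every sketched $v$ lies in the range of $U$, so $\Pi_U\xi\sim\mathcal N(0,\Pi_UK)$ for both kinds of $\xi$. The maps $K_1^{-1}$ and $K^{-1}$ agree on $\ker U^\top$. Hence $\Pi_U$ is the orthogonal projector onto this subspace in both metrics, and the two metrics coincide there. A vector $\mathcal N(0,K_1)$ thus splits into independent parts with the laws of $\Pi_U\xi$ and $Z\varphi$, as required.

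Finally, replace the $\tilde O(k)$ discarded columns by fresh samples. Since $U$ has at most $k+\Delta\Omega$ columns, (18) bounds all this work, including the new images $A\xi$. □

### 5.2 Counting the Operations

**Theorem 5.1 (Total Complexity)** *Under the assumptions stated after (1), let $0<\varepsilon\le LD$ and $0<\delta<1$. There is a randomized algorithm which, with probability at least $1-\delta$, finds $x\in Q$ with $f(x)\le f^*+\varepsilon$. It uses $\tilde O(n)$ oracle calls, as many evaluations of $\pi$ and its subgradient, and*

$$\tilde O(n^{\beta+1/2})$$

*further operations. One may take $\beta+\frac12=2.545$. The hidden factors are fixed powers of $\ln\big(2nLD^2/(r\varepsilon\delta)\big)$.*

*Proof* Return to the scaling of Section 2.1 and consider one level problem. By Theorem 4.1, it needs $\tilde O(n)$ oracle calls and $\tilde O(\sqrt n)$ rounds. Each round has $\tilde O(k)$ corrections. By (16), $\sum\Delta\Omega=\tilde O(n)$. We count four kinds of work.

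*Work done once per round.* Exact mode requires $KG$ and $AKG$. At the end of the round, $H$ and $B$ have changed by matrices of rank at most $k+\Delta\Omega$, and the stored matrices are updated by the Woodbury formula. If exact mode starts early, the product of $K$ with a later cut is not yet available. We therefore finish the current iteration in exact mode and go directly to step 3(c). By Lemma 5.2, this adds at most $\sum\Delta\Omega/k=\tilde O(\sqrt n)$ rounds. Sections 3 and 4 allow a round to end after any iteration.

Together with the renewal of the pool and the fresh samples, this work costs $\tilde O(n^\beta(1+\Delta\Omega/k))$ per round by (18). The total is $\tilde O(n^{\beta+1/2})$.

*Sketches and noise.* A sketch of size $M$ costs $O(NM)$, including its image under $A$ and the reflection. This amounts to $\tilde O(n^2)$ per round. Lemma 5.1 costs $\tilde O(nk)$ per cut. The total is $\tilde O(n^{5/2})$.

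*Corrections.* We maintain $Y$, $AY$, $Az'$, the matrices $G^\top\Xi_0$ and $G^\top Y$, and the Gram matrices of the rows of the last two. The matrix $Y$ has at most $\Delta\Omega$ columns. Adding a cut, evaluating (6) with $\hat K$, or running a correction costs

$$\tilde O\big(n(k+\Delta\Omega)+k^3\big)$$

apart from the sketches and the updates caused by halving old weights. Summed over all rounds, this is $\tilde O(n^{5/2})$.

*Halving old weights.* Process the halvings of a correction in groups of $q\le k$ distinct cuts. Let $A_q$ contain their rows, and let $W_q$ be the diagonal matrix of their weights. Then $K_+$ increases by

$$K_+A_q^\top\big(2W_q^{-1}-A_qK_+A_q^\top\big)^{-1}A_qK_+ .$$

The middle matrix is positive definite, so a Cholesky factorization yields $q$ new columns of $Y$.

The main cost is forming $K_+A_q^\top=KA_q^\top+Y(A_qY)^\top$ and its image under $A$. This is a product of dimensions $O(N)\times\Delta\Omega\times q$. Split it into blocks of dimensions $q^2\times q^2\times q$, each costing $O(q^{2\beta})$. Its cost is then

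$$O\big(N(\Delta\Omega+q^2)\,q^{2\beta-4}\big)=O\big(Nn^{\beta-2}(\Delta\Omega+kq)\big).$$

The remaining updates cost $O(Nkq)$. A round has $\tilde O(k)+\Delta\Omega/k=\tilde O(k)$ groups, and their sizes sum to at most $\Delta\Omega$. So it spends $\tilde O(n^{\beta-1}k\,\Delta\Omega)$ operations here, and the total is $\tilde O(n^{\beta+1/2})$.

It remains to choose the levels. Start with $[l_0,l_1]=[-1,0]$ and run the method at the midpoint $l$. Abort the run if it exceeds the above bounds or meets an undefined operation. If it outputs a point with $F(x)\le l+\varepsilon$, which one oracle call verifies, set $l_1:=l$. Otherwise set $l_0:=l$.

We always hold a point with $F\le l_1+\varepsilon$, and w.h.p. $F^*\ge l_0-\varepsilon$ by Theorem 4.1. After at most $\Lambda$ runs, $l_1-l_0\le\varepsilon$, so our point satisfies $F(x)\le F^*+3\varepsilon$. In the original scale, $x/t(x)$ solves (1) to the required accuracy. The failure probability is at most $2^{O(\Lambda)}e^{-c_0\Lambda^2}\le\delta$. □

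## 6 Concluding Remarks

In [2], inexact projections preserve the complexity of the level method because their errors are small. Here the errors are much longer than the steps, and they are harmless because the oracle learns little about their direction. This allows a nearly optimal number of oracle calls at a total cost of $\tilde O(n^{2.545})$ operations. The excess of the exponent over $5/2$ comes only from rectangular matrix multiplication.

The result is a complexity bound in exact arithmetic. The logarithmic factors are large, and we have not studied rounding errors or practical performance. We prove no matching lower bound, and we leave open whether the exponent can be brought below $5/2$.
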